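\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\|#1\|}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rad}{rad}

\title{\textbf{Implicit Bias Beyond Linear Separability:\\ Generalization and Non-Robustness of ReLU Networks\\ with More Clusters than Dimensions}}
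\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frei, Vardi, Bartlett and Srebro showed that on mixtures of few clusters, gradient flow on two-layer ReLU networks finds solutions that generalize but are not robust. Their data is linearly separable, and they conjectured that the phenomenon survives with many more clusters, when it is not. We prove this for random mixtures of $k\gg d$ clusters in $\R^d$, on which no halfspace does asymptotically better than guessing. For $d\ll k\ll d^2$, every network whose normalized margin exceeds an explicit threshold, including every wide maximum-margin network, generalizes from $\tilde O(k)$ examples and is fooled by perturbations of norm $O(d/\sqrt k)$. This radius is tight, and networks with radius $\Omega(\sqrt d)$ exist. For $d\ll k\ll d^{4/3}$, centered classes and polynomially many examples, we then prove that gradient flow on both layers, from a random initialization of suitable scale, crosses the threshold and stays above it forever.
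\end{abstract}

\section{Introduction}

An overparameterized network can fit its training set in many ways, and the training algorithm decides which of them we get. For ReLU classifiers trained by gradient flow, this \emph{implicit bias} takes the form of a preference for a large margin relative to the norm of the weights \cite{LL20,JT20}. Trained networks are also notoriously sensitive to small adversarial perturbations of their inputs \cite{Sze14}. It is natural to ask whether a single preference accounts for both their accuracy and their fragility.

Frei, Vardi, Bartlett and Srebro \cite{FVBS23} gave a positive answer for mixtures of $k$ nearly orthogonal Gaussian clusters in $\R^d$. Every KKT point of the maximum-margin problem generalizes, and is fooled by a perturbation of norm $O(\sqrt{d/k})$ along the signed sum of the cluster means. Their assumptions force $k<d$, and the signed sum is itself an accurate linear classifier. The fragility they exhibit is thus that of a linear predictor, on a task that does not call for a neural network. They conjectured that their conclusions extend to many more clusters, where the data is not linearly separable. That regime needs a different mechanism, because there is no separating direction to attack, and because the interactions between clusters overwhelm the diagonal terms in the KKT equations.

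In this work we identify such a mechanism and prove that gradient flow is subject to it. We draw the cluster means at random and let $k$ exceed $d$ by a polynomial factor. The clusters remain $\Omega(\sqrt d)$ apart, so robust networks exist, but every halfspace has error $\frac12-o(1)$. The covariance matrices of the two classes differ slightly, purely by chance. We show that a network cannot have a large margin without relying on this difference, and cannot rely on it without being fragile.

Our main contributions are as follows.
\begin{itemize}
\item Let $d^{1+\epsilon}\le k\le d^{2-\epsilon}$ and $n\ge k\ln^2d$. The maximum normalized margin has order $\sqrt{d/k}$. Every network whose margin exceeds an explicit threshold, which lies below the maximum, has vanishing test error and is fooled on most test points by perturbations of norm $O(d/\sqrt k)$. The order of this bound is optimal.
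\item Suppose further that the clusters have unit variance, both classes have mean zero, $k\le d^{4/3-\epsilon}$ and $n\ge d^5$. Then gradient flow on all parameters, from a random initialization of suitable scale, exceeds the threshold after a finite time. It converges in direction to a network that generalizes and is not robust, although the same architecture can represent an optimally robust classifier. That training fits the data is part of the conclusion.
\item Some hypothesis on the means, beyond pairwise near-orthogonality, is needed if $k$ is allowed to be any polynomial in $d$. We give nearly orthogonal means for which all wide maximum-margin networks are robust.
\end{itemize}
For random means, this establishes the conjectured behavior for gradient flow and for margin maximizers. We do not claim it for every KKT point.

After a review of related work, Section~\ref{sec:prelim} sets up the problem. Sections~\ref{sec:gen} and~\ref{sec:rob} state the results on generalization and robustness and explain the ideas, and Section~\ref{sec:disc} lists what remains open. The appendices contain the proofs.

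\subsection*{Related work}

\paragraph{Implicit bias in neural networks.}
Once gradient flow on a homogeneous network reaches a small loss, a smoothed margin increases and the direction converges to a KKT point \cite{LL20,JT20}. These results do not say how large the limiting margin is. Chizat and Bach \cite{CB20} obtain global optimality at infinite width, under convergence assumptions. Telgarsky \cite{Tel22} bounds the margin at a finite time and then invokes monotonicity, and we borrow this plan. His bound is quadratic in the neural tangent margin, while we need the optimal order with a good constant. Hermite expansions were used in \cite{BELM20} to memorize nearly orthogonal points with almost optimal total weight. Our reference dynamics is in the spirit of mean-field analyses \cite{MMN18}, and the function that a single neuron climbs resembles a spherical spin glass. Energy bounds for Langevin dynamics on spin glasses are proved by other methods in \cite{BGJ20,Sel23}.

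\paragraph{Theoretical explanations for non-robustness.}
The closest works are \cite{FVBS23} and its predecessor \cite{VYS22}, which treats nearly orthogonal training points. Min and Vidal \cite{MV24} conjectured that in this setting the neurons converge to averages of cluster means. Li, Pan, Lyu and Li \cite{LPLL25} proved this for gradient descent with orthogonal means and $d=\Omega(k^{10})$. The data in all these works is linearly separable. Other results concern random weights \cite{DS20}, data confined to a subspace \cite{MYV23}, or the average gradient norm in regression with quadratic targets \cite{DB22}. Laws of robustness \cite{BLN21,BS21,Shm26} show that small networks cannot interpolate smoothly. Our networks are large enough to be robust. The covariance difference that we isolate is a concrete non-robust feature in the sense of \cite{Ily19}, and the last step of our attack uses isoperimetry as in \cite{FFF18}.

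\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\nm{M}$ for the operator norm of a matrix, $\avg$ for an average over an index, and $\tx=(x,1)$. Limits are taken as $d\to\infty$. An event holds \emph{w.h.p.} if its probability tends to $1$, and \emph{with overwhelming probability} if it fails with probability $d^{-\omega(1)}$. We write $a\lesssim b$ for $a\le d^{o(1)}b$, with a deterministic factor. Constants $c,C>0$ do not depend on $d$.

Let $\phi(z)=\max\{0,z\}$. A network of width $m$ is
\[
\cN_\theta(x)=\sum_{j=1}^m v_j\,\phi(u_j\cdot\tx),\qquad u_j=(w_j,b_j)\in\R^{d+1},\quad \theta=(u_j,v_j)_{j\le m}.
\]
Given examples $(x_i,y_i)_{i\le n}$, the loss is $\cL(\theta)=\avg_i\ell(y_i\cN_\theta(x_i))$, where $\ell(z)=e^{-z}$ or $\ell(z)=\ln(1+e^{-z})$. A trajectory of gradient flow is a locally absolutely continuous solution of $\dot\theta\in-\partial^\circ\cL(\theta)$, where $\partial^\circ$ is the Clarke subdifferential. The \emph{normalized margin} and its smoothed version are
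\[
\gamma(\theta)=\frac{\min_i y_i\cN_\theta(x_i)}{|\theta|^2/2},\qquad
\tilde\gamma(\theta)=\frac{\ell^{-1}(n\cL(\theta))}{|\theta|^2/2}\le\gamma(\theta).
\]
A \emph{maximum-margin network} maximizes $\gamma$ at its width. Up to scale, it solves
\begin{equation}\label{eq:mm}
\min_\theta\ \tfrac12|\theta|^2\quad\text{subject to}\quad y_i\cN_\theta(x_i)\ge1\ \text{ for all } i.
\end{equation}

\begin{theorem}[\cite{LL20,JT20}]\label{thm:known}
If a trajectory satisfies $\tilde\gamma(\theta(t_0))>0$, then $\tilde\gamma(\theta(t))$ is nondecreasing for $t\ge t_0$, the loss tends to $0$, and $\theta(t)/|\theta(t)|$ converges to the direction of a KKT point of \eqref{eq:mm}.
\end{theorem}

We now describe the data. Let $k$ be even, and label half of the $k$ clusters by $y^{(q)}=1$ and the rest by $y^{(q)}=-1$. Draw $g_1,\dots,g_k$ independently from $\mathsf N(0,I_d)$, and let $\bar g_+,\bar g_-$ be their averages over the two classes. The cluster means are either
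\[
\mu_q=g_q\quad\text{(\emph{independent means})}\qquad\text{or}\qquad \mu_q=g_q-\bar g_{y^{(q)}}\quad\text{(\emph{centered means})}.
\]
An example from $\cD$ is $(\mu_q+\sigma\xi,\,y^{(q)})$, with $q$ uniform and $\xi\sim\mathsf N(0,I_d)$. The training examples are i.i.d.\ from $\cD$. Unless we say otherwise, results hold for both kinds of means under the following assumption.

\begin{assumption}\label{ass}
For constants $\epsilon,\sigma,C_0>0$ we have $d^{1+\epsilon}\le k\le d^{2-\epsilon}$ and $k\ln^2d\le n\le d^{C_0}$.
\end{assumption}

The means have norm $(1+o(1))\sqrt d$ and inner products $\tilde O(\sqrt d)$. For $\sigma=1$ this is essentially the first example of \cite{FVBS23}, where $k=\tilde O(\sqrt d)$ was required. Centering moves each mean by $o(1)$. Linear classifiers are now useless:

\begin{lemma}\label{lem:nonlinear}
W.h.p., every affine halfspace has error $\frac12-o(1)$ under $\cD$.
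\end{lemma}

The following quantities appear throughout:
\[
\eta=\sqrt{\frac dk},\qquad \gamma_0=\frac{\eta}{\sqrt{2\pi(1+\sigma^2)}},\qquad A=\frac1{\sqrt{kd}}\sum_{q=1}^k y^{(q)}\mu_q\mu_q^\top .
\]
The second-moment matrices of the two classes differ by $2\eta A$, and $\nm A=O(1)$ w.h.p.

\section{Generalization}\label{sec:gen}

We first find the order of the maximum margin, and show that margins of this order ensure generalization.

\begin{theorem}\label{thm:gen}
W.h.p.\ the following hold.
\begin{enumerate}[label=(\alph*)]
\item For every width $m>n$ we have $(1-o(1))\gamma_0\le\max_\theta\gamma(\theta)\le C\gamma_0$.
\item Every network, of any width, with $\gamma(\theta)\ge\gamma_0/4$ satisfies $\Pr_\cD[y\cN_\theta(x)\le0]\le C\sqrt{k/n}$.
\end{enumerate}
\end{theorem}

So $\ln^2d$ examples per cluster suffice, as in the linearly separable case. The main result of this section is that gradient flow attains a margin of the optimal order, with an explicit constant. We initialize with $w_j(0)$ uniform on the sphere of radius $\alpha$, $b_j(0)=0$, and $v_j(0)$ uniform on $\{\pm\alpha\}$, all independent.

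\begin{theorem}\label{thm:gf}
Let the means be centered and $\sigma=1$. Suppose that $k\le d^{4/3-\epsilon}$, $n\ge d^5$, $k\le m\le d^{C_0}$, and
\[
\sqrt{k/d}\,\ln^2d\ \le\ m\alpha^2\ \le\ d^{o(1)}\sqrt{k/d}.
\]
Then w.h.p.\ over the means, the sample and the initialization, every trajectory of gradient flow has a time $t_0$ such that $\tilde\gamma(\theta(t))\ge0.33\,\gamma_0$ for all $t\ge t_0$.
\end{theorem}

The theorem covers both losses, and the width may be much larger than the sample size. The value $0.33$ matters, because the threshold for non-robustness in Section~\ref{sec:rob} is $0.3$.

\subsection{Proof ideas}

For the lower bound in Theorem~\ref{thm:gen}, we spread the positive neurons over the top eigenvectors of $A$ and the negative neurons over the bottom ones. Each cluster tilts these eigenvectors slightly in its own favor, and by nearly the same amount. The other claims follow from Rademacher bounds (Appendix~\ref{app:gen}).

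Theorem~\ref{thm:gf} is proved in Appendix~\ref{app:gf}. By Theorem~\ref{thm:known}, it suffices to reach the stated margin once. Suppose first that all examples had equal weight in the gradient. Each neuron would then independently climb or descend the random function $H(u)=\eta^{-1}\E_\cD[y\phi(u\cdot\tx)]$. A neuron can slow down only where $\nabla H$ is atypically small, and such points occupy an exponentially small part of the sphere. Liouville's formula limits the rate at which the flow can concentrate the law of a neuron. Together these two facts give an explicit lower bound on the height that is reached.

We must then show that the weights of the examples really stay almost equal. This has to hold for every example, since the margin is a minimum. While the margins are nearly equal, convexity of $\ell$ makes the dynamics stable under small changes to two clusters. Exchanging the two clusters reverses the difference of their margins. Gaussian isoperimetry then forces this difference to be much smaller than we assumed, which closes an induction over time.

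\section{Robustness}\label{sec:rob}

\begin{definition}
The \emph{robust radius} at $(x,y)$ is $\rad_\theta(x,y)=\inf\{|x'-x|:y\cN_\theta(x')\le0\}$. A network is \emph{$R$-robust} if $\rad_\theta(x,y)\ge R$ with probability $1-o(1)$ under $\cD$.
\end{definition}

Points from different clusters are $O(\sqrt d)$ apart, so this is the largest possible order of the radius. The construction of \cite{FVBS23}, with one neuron per cluster, still attains it.

\begin{proposition}\label{prop:robust}
W.h.p., some network of width $k$ classifies the training set correctly and is $\frac14\sqrt d$-robust.
\end{proposition}

Our next theorem shows that a large margin rules out such behavior. Put $c_\sigma=0.3$ if $\sigma=1$, and $c_\sigma=0.95$ otherwise.

\begin{theorem}\label{thm:nonrobust}
For every $\delta>0$ there is a constant $C_\delta$ such that w.h.p.\ every network, of any width, with $\gamma(\theta)\ge c_\sigma\gamma_0$ satisfies
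\[
\Pr_\cD\Big[\rad_\theta(x,y)\le C_\delta\,\frac d{\sqrt k}\Big]\ge1-\delta .
\]
Moreover, there are constants $M,c>0$ such that w.h.p.\ every such network misclassifies $x-M\eta\,yAx$ with probability at least $c$ under $\cD$.
\end{theorem}

The perturbation in the second statement has norm $O(d/\sqrt k)$ and does not depend on the network or the sample. It is therefore transferable. Unlike the perturbation of \cite{FVBS23}, its direction changes with the input. Combining the theorems gives our main conclusion.

\begin{corollary}\label{cor:main}
Fix $\delta>0$. W.h.p., each of the following networks has test error $O(\sqrt{k/n})=o(1)$, and has robust radius $O(d/\sqrt k)=O(d^{(1-\epsilon)/2})$ on a $1-\delta$ fraction of test points:
\begin{enumerate}[label=(\alph*)]
\item every maximum-margin network of width $m>n$;
\item under the hypotheses of Theorem~\ref{thm:gf}, every network that gradient flow visits after time $t_0$, and the KKT point to which it converges in direction.
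\end{enumerate}
In both cases a $\frac14\sqrt d$-robust network of the same width fits the data.
\end{corollary}

\begin{example}
For $k\approx d^{1.3}$, gradient flow converges to a network with radius $O(d^{0.35})$. For $k\approx d^{1.9}$, maximum-margin networks have radius $O(d^{0.05})$. When $\sigma=1$, any $\Omega(\sqrt d)$-robust network that is feasible for \eqref{eq:mm} has more than $3.3$ times the squared norm of a wide maximum-margin solution.
\end{example}

We finish with two limits on what can be proved. The radius in Theorem~\ref{thm:nonrobust} cannot be lowered, and near-orthogonality alone does not imply non-robustness.

\begin{proposition}\label{prop:tight}
For every $\delta>0$ there is $c>0$ such that w.h.p.\ some network with $\gamma(\theta)\ge(1-\delta)\gamma_0$ is $(cd/\sqrt k)$-robust.
\end{proposition}

\begin{proposition}\label{prop:counter}
In place of Assumption~\ref{ass}, let $d$ be even, $k=d^{14}$, $n=d^{15}$ and $\sigma=d^{-7}$. There are means of norm $\sqrt d$ with pairwise inner products $\tilde O(\sqrt d)$ such that w.h.p.\ every maximum-margin network of width $m>n$ is $\Omega(\sqrt d)$-robust.
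\end{proposition}

\subsection{Proof ideas}

Normalize the network to $f=2\cN_\theta/|\theta|^2$, average it over the cluster noise, and expand the result in Hermite polynomials. The average margin splits accordingly. The linear term contributes $o(\eta)$, because $|f|$ is only $O(\eta)$ on average. All terms of degree at least three together contribute less than $c_\sigma\gamma_0$, by a Gaussian comparison that holds uniformly over neurons. The remainder must come from the quadratic term, which means that the average Hessian of $f$ correlates with $A$.

By integration by parts, the derivative of $f$ in the direction $Ax$ then has order $1$, while $f$ has order $\eta$. A step of $M\eta\,Ax$ therefore changes the sign on a constant fraction of inputs. We show that these inputs have constant probability inside almost every cluster. By isoperimetry, most other inputs are within distance $O(1)$ of one of them. See Appendix~\ref{app:rob} for the theorem and Appendix~\ref{app:props} for the propositions.

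\section{Discussion}\label{sec:disc}

We have shown that the conflict between margin and robustness is not an artifact of linear separability. With more clusters than dimensions, the role of the difference between class means passes to the difference between class covariances.

Several questions remain. Theorem~\ref{thm:gf} needs centered means, $\sigma=1$, $k\ll d^{4/3}$, a large sample and a particular range of initialization scales. Theorem~\ref{thm:nonrobust} needs none of these, so a more general margin bound for gradient flow would immediately extend Corollary~\ref{cor:main}. We do not know whether random mixtures have robust KKT points of small margin. Finally, our arguments stop at $k=d^2$, where quadratic functions run out of degrees of freedom, and it would be interesting to know whether higher moments then take over.

\begin{thebibliography}{BELM20}\small
\bibitem[BGJ20]{BGJ20} G. Ben Arous, R. Gheissari, A. Jagannath. Bounding flows for spherical spin glass dynamics. \emph{Comm. Math. Phys.}, 2020.
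\bibitem[BELM20]{BELM20} S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and size of the weights in memorization with two-layers neural networks. \emph{NeurIPS}, 2020.
\bibitem[BLN21]{BLN21} S. Bubeck, Y. Li, D. Nagaraj. A law of robustness for two-layers neural networks. \emph{COLT}, 2021.
\bibitem[BS21]{BS21} S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. \emph{NeurIPS}, 2021.
\bibitem[CB20]{CB20} L. Chizat, F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. \emph{COLT}, 2020.
\bibitem[DS20]{DS20} A. Daniely, H. Shacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. \emph{NeurIPS}, 2020.
\bibitem[DB22]{DB22} E. Dohmatob, A. Bietti. On the (non-)robustness of two-layer neural networks in different learning regimes. arXiv:2203.11864.
\bibitem[FFF18]{FFF18} A. Fawzi, H. Fawzi, O. Fawzi. Adversarial vulnerability for any classifier. \emph{NeurIPS}, 2018.
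\bibitem[FVBS23]{FVBS23} S. Frei, G. Vardi, P. L. Bartlett, N. Srebro. The double-edged sword of implicit bias: Generalization vs.\ robustness in ReLU networks. \emph{NeurIPS}, 2023. arXiv:2303.01456.
\bibitem[Ily+19]{Ily19} A. Ilyas, S. Santurkar, D. Tsipras, L. Engstrom, B. Tran, A. Madry. Adversarial examples are not bugs, they are features. \emph{NeurIPS}, 2019.
\bibitem[JT20]{JT20} Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. \emph{NeurIPS}, 2020.
\bibitem[LT91]{LT91} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[LPLL25]{LPLL25} B. Li, Z. Pan, K. Lyu, J. Li. Feature averaging: An implicit bias of gradient descent leading to non-robustness in neural networks. \emph{ICLR}, 2025.
\bibitem[LL20]{LL20} K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020.
\bibitem[Mau91]{Mau91} B. Maurey. Some deviation inequalities. \emph{Geom. Funct. Anal.}, 1991.
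\bibitem[MMN18]{MMN18} S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS}, 2018.
\bibitem[MYV23]{MYV23} O. Melamed, G. Yehudai, G. Vardi. Adversarial examples exist in two-layer ReLU networks for low dimensional linear subspaces. \emph{NeurIPS}, 2023.
\bibitem[MV24]{MV24} H. Min, R. Vidal. Can implicit bias imply adversarial robustness? \emph{ICML}, 2024.
\bibitem[Sel23]{Sel23} M. Sellke. The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses. arXiv:2305.07956.
\bibitem[Shm26]{Shm26} Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778.
\bibitem[Sze+14]{Sze14} C. Szegedy, W. Zaremba, I. Sutskever, J. Bruna, D. Erhan, I. Goodfellow, R. Fergus. Intriguing properties of neural networks. \emph{ICLR}, 2014.
\bibitem[Tel22]{Tel22} M. Telgarsky. Feature selection with gradient descent on two-layer networks in low-rotation regimes. arXiv:2208.02789.
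\bibitem[VW96]{VW96} A. van der Vaart, J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[VYS22]{VYS22} G. Vardi, G. Yehudai, O. Shamir. Gradient methods provably converge to non-robust networks. \emph{NeurIPS}, 2022.
\bibitem[Ver18]{Ver18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:gen}}\label{app:gen}

\subsection{Tools and dataset properties}

We use standard concentration, symmetrization, contraction and comparison inequalities as stated in \cite{Ver18,LT91}. We also use the following form of Gaussian isoperimetry \cite{Mau91}: Borel sets in a standard Gaussian space satisfy
\begin{equation}\label{eq:iso}
\Pr(\cA)\Pr(\cA')\le\exp\big(-\mathrm{dist}(\cA,\cA')^2/4\big).
\end{equation}

Let $\cF$ be the set of finite sums $\sum_ja_j\phi(u_j\cdot\tx)$ with $|u_j|=1$ and $\sum_j|a_j|\le1$. Its members are $1$-Lipschitz. We have $2\cN_\theta/|\theta|^2\in\cF$, and every $f\in\cF$ equals some $\cN_\theta$ with $|\theta|^2\le2$. By contraction, the Rademacher complexity of $\cF$ on $N$ independent points with $\E|x|^2=O(d)$ is $O(\sqrt{d/N})$. Let $\cG=\mathsf N(0,(1+\sigma^2)I_d)$, and let $A_0$ be defined as $A$, with $g_q$ in place of $\mu_q$.

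\begin{lemma}\label{lem:data}
W.h.p.\ the following hold.
\begin{enumerate}[label=(P\arabic*)]
\item $|\bar g_\pm|\le2\eta$, and $|\mu_q\cdot\mu_r-d\,\one[q=r]|\lesssim\sqrt d$ for all $q,r$. The same bound holds for the $g_q$.
\item The average of $g_qg_q^\top$ over either class is within $C\eta$ of $I_d$. Hence $\nm{A_0}\le C$ and $\nm{A-A_0}\le C\eta$.
\item $\sum_q(e\cdot g_q)^2\,\one[|e\cdot g_q|>\ln d]\le Cd$ for all unit vectors $e$.
\item For all $f\in\cF$ and both labels, $\E_\cD[f\mid y]$ and $\E_\cD[\,|f|\mid y]$ are within $C\eta$ of $\E_\cG f$ and $\E_\cG|f|$. In particular $|\E_\cD\,yf|\le C\eta$.
\item Uniformly over $f\in\cF$, the sample averages of $yf$ and $|f|$ are within $o(\eta)$ of their expectations under $\cD$.
\end{enumerate}
\end{lemma}
\begin{proof}
(P1) and (P2) are standard Gaussian estimates. For (P3), a union bound shows that for all $S\subseteq[k]$ the matrix with rows $(g_q)_{q\in S}$ has squared norm at most $2d+C|S|\ln k$. Let $Y$ be the sum in (P3) and $S$ the set of its nonzero terms. Then $|S|\le Y/\ln^2d$, so $Y\le2d+o(1)Y$.

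For (P4), start with independent means. By Jensen's inequality, the expected supremum of the deviation can only grow if each cluster is replaced by one draw from it. These draws are i.i.d.\ from $\cG$, so the expected supremum is $O(\eta)$. The supremum is an $O(k^{-1/2})$-Lipschitz function of the $g_q$, so it is $O(\eta)$ w.h.p. Centering changes each expectation by at most $2\eta$. (P5) follows from Markov's inequality, since $\sqrt{d/n}\le\eta/\ln d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nonlinear}]
Apply Jensen's inequality as for (P4), followed by the VC bound for halfspaces and Markov's inequality. Under either class, every halfspace then has probability within $o(1)$ of its probability under $\cG$. Centering changes each cluster by $O(\eta)$ in total variation.
\end{proof}

The upper bound in Theorem~\ref{thm:gen}(a) follows from (P4) and (P5). Part (b) is the Rademacher margin bound for $\cF$ at margin $\gamma_0/4$, which gives error $O(\gamma_0^{-1}\sqrt{d/n})=O(\sqrt{k/n})$ w.h.p.

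\subsection{A network with large margin}\label{app:construct}

Let $\nu_r=\tr(A_0^r)/d$ for fixed $r\ge0$. Write $A_0=A_q+y^{(q)}\eta\,g_qg_q^\top/d$, where $A_q$ is independent of $g_q$. The second term has rank one and norm $O(\eta)$. Expanding the power gives
\[
\frac{g_q^\top A_0^rg_q}d=\frac{g_q^\top A_q^rg_q}d+y^{(q)}\eta\sum_{a+b=r-1}\frac{g_q^\top A_q^ag_q}d\cdot\frac{g_q^\top A_q^bg_q}d+O(\eta^2).
\]
By the Hanson--Wright inequality, $|g_q^\top A_q^ag_q/d-\nu_a|\lesssim d^{-1/2}$ for all $q$ w.h.p. This is $o(\eta)$ because $k\le d^{2-\epsilon}$. So the right side equals $\nu_r+y^{(q)}\eta\sum_{a+b=r-1}\nu_a\nu_b+o(\eta)$. Multiplying by $y^{(q)}/\eta$ and averaging over $q$ yields
\[
\nu_{r+1}=\sum_{a+b=r-1}\nu_a\nu_b+o(1).
\]
Thus the $\nu_r$ converge to the moments of the semicircle law $\mathrm{sc}$ on $[-2,2]$. The noise of an example is independent of $A_0$, and centering changes $x^\top A_0^rx/d$ by $O(\eta/\sqrt d)$. Hence all training examples, and all but $o(1)$ of the test examples, satisfy
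\[
x^\top A_0^rx/d=(1+\sigma^2)\nu_r+y\eta\,\nu_{r+1}+o(\eta).
\]

Fix an integer $p$, and set $P(s)=(2+s)^{2p}$ and $\Sigma_\pm=P(\pm A_0)/\tr P(\pm A_0)$. These matrices are positive semidefinite, with trace $1$ and norm $O(1/d)$. For the examples above,
\[
x^\top\Sigma_\pm x=1+\sigma^2\pm y\eta\,e_p+o(\eta),\qquad e_p=\frac{\int sP\,d\mathrm{sc}}{\int P\,d\mathrm{sc}}.
\]
Note that $e_p\to2$ as $p\to\infty$. With $w_\pm\sim\mathsf N(0,\Sigma_\pm)$, define
\begin{equation}\label{eq:fcirc}
f^\circ(x)=\tfrac12\E\,\phi(w_+\cdot x)-\tfrac12\E\,\phi(w_-\cdot x)=\frac{\sqrt{x^\top\Sigma_+x}-\sqrt{x^\top\Sigma_-x}}{2\sqrt{2\pi}}.
\end{equation}
On these examples, $yf^\circ(x)=(e_p/2+o(1))\gamma_0$. Since $\E|w_\pm|\le1$, Carath\'eodory's theorem gives a member of $\cF$ with at most $n+1$ terms that agrees with $f^\circ$ on the sample. As $p$ is arbitrary, the lower bound in (a) follows. \qed

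\section{Proof of Theorem~\ref{thm:gf}}\label{app:gf}

In this appendix the means are centered and $\sigma=1$. Put
\[
\Lambda=m\alpha^2,\quad B=\Lambda\eta,\quad \zeta=\frac{\sqrt k}d,\quad \tau=\eta d^{-\epsilon},\quad V=\frac1{12}+\frac1{2\pi\sqrt3},\quad T=\sqrt{2/V}.
\]
The hypotheses give $\ln^2d\le B\lesssim1$ and $\zeta/\eta^2=k^{3/2}/d^2\le d^{-3\epsilon/2}$. Therefore
\begin{equation}\label{eq:scales}
\zeta/\eta\le\tau d^{-\epsilon/2},\qquad \tau\Lambda\lesssim d^{-\epsilon},\qquad \Lambda d^{-1/2}\lesssim\zeta .
\end{equation}
Divide all parameters by $\alpha$. The network becomes $\Lambda f$, where $f(x)=\avg_jv_j\phi(u_j\cdot\tx)$, and its margins are $z_i=\Lambda y_if(x_i)$. On vectors indexed by neurons or by examples, $\ip{\cdot,\cdot}$ and $\nm\cdot$ denote the \emph{averaged} inner product and norm. We write $\osc z=\max_iz_i-\min_iz_i$.

We also change time, so that the new clock runs at rate $\eta\avg_i|\ell'(z_i)|$. With $p_i=\ell'(z_i)/\avg_l\ell'(z_l)$, every trajectory satisfies, for almost all $t$,
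\begin{equation}\label{eq:flow}
\dot u_j=\eta^{-1}v_j\avg_i\,p_iy_i\phi'_{ij}\tx_i,\qquad \dot v_j=\eta^{-1}\avg_i\,p_iy_i\phi(u_j\cdot\tx_i),
\end{equation}
where $\phi'_{ij}$ is a subgradient of $\phi$ at $u_j\cdot\tx_i$. The new time tends to infinity. Otherwise \eqref{eq:flow} would keep $\theta$ bounded, and the rate of the clock would be bounded below. We study the interval $[0,T]$.

\subsection{Regularity and symmetry}

Let $F(a,s)=\E\,\phi(a+sZ)$ with $Z\sim\mathsf N(0,1)$. For $u=(w,b)$ define
\[
H(u)=\eta^{-1}\E_\cD[y\phi(u\cdot\tx)]=\eta^{-1}\avg_q\,y^{(q)}F(w\cdot\mu_q+b,|w|).
\]
This function is positively homogeneous. It is even, because $\E_\cD\,y\tx=0$. Let $C_1$ be the constant in the last claim of (P4), and set $R=2e^{C_1T}$ and $\Omega=\{(w,b):1/R\le|w|\le R,\ |b|\le1\}$.

A \emph{configuration} consists of the means and the sample. We call the means \emph{regular} if (R1) and (R2) hold, and the configuration \emph{regular} if (R1)--(R5) hold.
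\begin{enumerate}[label=(R\arabic*)]
\item $|\mu_q|\le2\sqrt d$, $\avg_q\mu_q\mu_q^\top\preceq2I$, and $|H(u)|\le C_1|u|$ for all $u$.
\item $|\nabla H|$ and $\nm{\nabla^2H}$ are at most $\ln^{2/3}d$ on $\Omega$.
\item $|x_i|\le3\sqrt d$, $\avg_i\tx_i\tx_i^\top\preceq4I$, and each cluster has $n/k\pm\sqrt{n/k}\ln d$ examples.
\item For all $u\in\Omega$ and all subgradients $\phi'_i$ at $u\cdot\tx_i$,
\[
|\eta^{-1}\avg_iy_i\phi'_i\tx_i-\nabla H(u)|\le1/d,\qquad |\avg_i\phi(u\cdot\tx_i)-\E_\cD\,\phi(u\cdot\tx)|\le1/d.
\]
\item For all $u\in\Omega$ and $h\in\R^{d+1}$, $\ \avg_i|h\cdot\tx_i|\,\one[|u\cdot\tx_i|\le|h\cdot\tx_i|]\le|h|^2\ln^3d+|h|/d$.
\end{enumerate}

\begin{lemma}
The configuration is regular w.h.p.
\end{lemma}
\begin{proof}
(R1) follows from Lemma~\ref{lem:data}, and (R3) from standard concentration.

For (R2), all partial derivatives of $F$ of positive order are bounded when $s$ lies in a compact subset of $(0,\infty)$. So for $u\in\Omega$, the first and second derivatives of $F(w\cdot g+b,|w|)$ along a unit vector $(e,e')$ are at most $C(1+|e\cdot g|)^2$, and so are their gradients in $g$. At the points $g_q$, their signed average has mean zero. Bernstein's inequality and a net of mesh $d^{-10}$ bound it uniformly by $C\eta\sqrt{\ln d}$. Replacing $g_q$ by $\mu_q$ changes it by $O(\eta)$, by (P1) and (P2).

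For (R4) and (R5), consider the functions $y\one[u\cdot\tx>0]\,e\cdot\tx$, $\ \phi(u\cdot\tx)$ and $|e\cdot\tx|\one[|u\cdot\tx|\le|h\cdot\tx|]$, with $u\in\Omega$ and $|e|=1$. They form classes of pseudo-dimension $O(d)$ with envelope $C|\tx|$. The expected uniform deviation of their sample averages is thus $O(d/\sqrt n)=o(\eta/d)$ \cite[Theorems 2.6.7 and 2.14.1]{VW96}. Almost surely at most $d+1$ examples lie on any hyperplane, so the choice of subgradients has negligible effect. This gives (R4).

It remains to bound the expectation in (R5). In cluster $q$, with overwhelming probability, $|h\cdot\tx|\le h_q:=|h\cdot(\mu_q,1)|+|h|\ln d$. The density of $u\cdot\tx$ is at most $R$. So the expectation is at most $2R\avg_qh_q^2+|h|d^{-\omega(1)}\le C|h|^2\ln^2d+|h|d^{-\omega(1)}$.
\end{proof}

Let $U(u,v)=vH(u)$. For regular means, $\nabla U$ is $L$-Lipschitz on $K=\Omega\times[-R,R]$, with $L=C\ln^{2/3}d$. Gr\"onwall's inequality with rate $O(L)$ on $[0,T]$ therefore costs a factor $d^{o(1)}$.

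If $\mu_q$ changes by $\Delta_q$, the derivative of the $q$-th term of $H$ along a unit vector $(e,e')$ changes by at most $C(kd)^{-1/2}(|\Delta_q|+(1+|e\cdot\mu_q|)|w\cdot\Delta_q|)$. For two regular systems of means, with functions $U$ and $U'$, we get two bounds on $K$:
\begin{equation}\label{eq:dep}
|\nabla U-\nabla U'|\le\frac C{\sqrt d}\Big(\sum_q|\Delta_q|^2\Big)^{1/2},\qquad
|\nabla U-\nabla U'|\le\frac C{\sqrt{kd}}\sum_q\big(|\Delta_q|+\sqrt d\,|w\cdot\Delta_q|\big).
\end{equation}

We exploit symmetries through the next lemma. Probabilities of sets that may be non-measurable are outer probabilities.

\begin{lemma}\label{lem:reflect}
Let $\Pi$ be an orthogonal map of a standard Gaussian space. If $|\omega-\Pi\omega'|>\ln d$ for all $\omega,\omega'\in\cA$, then $\Pr(\cA)\le e^{-\ln^2d/8}$. Consequently, if $Y$ is $a$-Lipschitz on a $\Pi$-invariant set $E$ and $Y\circ\Pi=-Y$ there, then $\Pr(E,\,|Y|>a\ln d)=d^{-\omega(1)}$.
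\end{lemma}
\begin{proof}
Apply \eqref{eq:iso} to the closures of $\cA$ and $\Pi\cA$. For the consequence, take $\cA=E\cap\{\pm Y>a\ln d\}$.
\end{proof}

Call two regular configurations \emph{neighbors} if, after a label-preserving renumbering of clusters and examples, the following hold. They coincide outside two clusters. The means of these two clusters move by at most $\ln d$. Their examples move by at most $2\ln d$, apart from at most $2\sqrt{n/k}\ln d$ \emph{exceptional} ones. By (R3) and $n\ge d^5$, neighbors satisfy
\begin{equation}\label{eq:neighbors}
\avg_i|x_i-x_i'|\lesssim1/k,\qquad \avg_i|x_i-x_i'|^2\lesssim1/k.
\end{equation}

\begin{lemma}\label{lem:swap}
Attach to each regular configuration a possibly empty set of vectors $Z=(Z_i)_{i\le n}$, in a way that respects renumbering. Suppose that whenever $Z,Z'$ are attached to neighbors, $|Z_i-Z_i'|\le a$ for all non-exceptional $i$. Then with overwhelming probability every attached vector satisfies $|Z_i-Z_l|\le2a$ whenever $y_i=y_l$.
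\end{lemma}
\begin{proof}
Condition on the cluster of each example. Let $i$ and $l$ belong to different clusters $q$ and $r$ with the same label. List the noise vectors of each of the two clusters, starting with those of $i$ and $l$, and pad the shorter list with independent dummy vectors. Let $\omega$ consist of $(g_q-g_r)/\sqrt2$ and the two lists. Condition on $g_q+g_r$ and on all other Gaussian vectors. Then $\omega$ is standard Gaussian and affects only clusters $q$ and $r$.

Let $\Pi$ negate the first block of $\omega$ and exchange the lists. Let $\cA$ be the set of $\omega$ for which some attached vector has $Z_i-Z_l>a$. Suppose $\omega,\omega'\in\cA$ and $|\omega-\Pi\omega'|\le\ln d$. The two configurations are neighbors under the renumbering that exchanges $q$ with $r$ and pairs off the lists. The surplus examples of the larger cluster are the exceptional ones. This renumbering exchanges $i$ with $l$, so $Z_i-Z_l\le Z_l'-Z_i'+2a<a$, a contradiction. Lemma~\ref{lem:reflect} and a union bound now handle all pairs from different clusters. The triangle inequality handles pairs from the same cluster.
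\end{proof}

\subsection{The reference flow}

Let $\theta^*$ start at $\theta(0)$, keep its biases at zero, and evolve by
\[
\dot w_j^*=v_j^*\nabla_wH(w_j^*,0),\qquad \dot v_j^*=H(w_j^*,0).
\]
Let $f^*$ be the corresponding function, and let $h$ be the restriction of $H(\cdot,0)$ to the unit sphere of $\R^d$. Homogeneity gives $|w_j^*|=|v_j^*|$. With $s_j=v_j(0)\in\{\pm1\}$, the direction $e_j=w_j^*/|w_j^*|$ satisfies $\dot e_j=s_j\nabla h(e_j)$, where the gradient is spherical. Also $\frac d{dt}\ln|v_j^*|=s_jh(e_j)$. For regular means it follows that $2/R\le|v_j^*|\le R/2$ on $[0,T]$. For a given sign, the map $w_j^*(0)\mapsto w_j^*(t)$ is odd and $d^{o(1)}$-Lipschitz.

\begin{lemma}\label{lem:energy}
W.h.p., $s_jh(e_j(T))\ge0.0937$ for all $j$.
\end{lemma}
\begin{proof}
We have $h(e)=\eta^{-1}\avg_qy^{(q)}\psi(e\cdot\mu_q)$ with $\psi(z)=F(z,1)-z/2$. Here $\psi'+\frac12$ is the standard normal distribution function, so $\E\psi'(Z)=0$, $\E\psi'(Z)^2=\frac1{12}$ and $\E\psi''(Z)^2=\frac1{2\pi\sqrt3}$. The function $\lambda(z)=\psi''(z)-z\psi'(z)$ is Lipschitz. Gaussian integration by parts gives $\E\lambda(Z)=0$ and $\E\lambda(Z)^2=\E\psi'(Z)^2+\E\psi''(Z)^2=V$.

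The spherical Laplacian of $\psi(e\cdot\mu)$ is $(|\mu|^2-z^2)\psi''(z)-(d-1)z\psi'(z)$ at $z=e\cdot\mu$. By (P1) and (P2), uniformly in $e$,
\[
d^{-1}\Delta h(e)=Y(e)+o(1),\qquad Y(e)=\eta^{-1}\avg_qy^{(q)}\lambda(e\cdot\mu_q).
\]

\emph{Step 1: two exponential moments.} We claim that for each fixed $\beta>0$, w.h.p.
\begin{equation}\label{eq:mgf}
\frac1d\ln\int e^{\pm\beta dY}\le\frac{\beta^2V}2+o(1),\qquad
\frac1d\ln\int e^{-6\beta d|\nabla h|^2}\le-\frac{\ln(1+\beta)}2+o(1),
\end{equation}
where the integrals are over the uniform probability measure. By Markov's inequality it suffices to bound the expectation of each integrand at a fixed $e$.

Let $Y_0$ be $Y$ with $g_q$ in place of $\mu_q$. Then $dY_0=\eta\sum_qy^{(q)}\lambda(e\cdot g_q)$ has independent terms, and $\ln\E e^{\pm\beta dY_0}=k(\beta^2\eta^2V/2+O(\eta^3))$. The event that both $|e\cdot\bar g_\pm|\le k^{-1/2}$ has constant probability and is independent of the $\mu_q$. On it, $d|Y-Y_0|\le C\sqrt d$. This proves the first bound.

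Given the numbers $e\cdot g_q$, the vector $\nabla h(e)$ is centered Gaussian on $e^\perp$ with variance $\varsigma^2/d$ per coordinate. Here $\varsigma^2$ is the average within-class variance of the numbers $\psi'(e\cdot\mu_q)$. The expectation of the second integrand is therefore $\E(1+12\beta\varsigma^2)^{-(d-1)/2}$. Now $\varsigma\to12^{-1/2}$ in probability, and $\varsigma$ is $O(k^{-1/2})$-Lipschitz in the $g_q$. Deviations of constant size thus have probability $e^{-ck}=e^{-\omega(d)}$. This proves the second bound.

\emph{Step 2: entropy grows slowly.} Fix the means and a sign $s$, and take expectations over the uniform initial point. Let $S(t)$ be $1/d$ times the relative entropy of the law of $e(t)$ with respect to the uniform measure. Liouville's formula gives $S'=-s\,\E Y(e(t))+o(1)$. The Donsker--Varadhan inequality says that $\E\,G(e(t))\le dS(t)+\ln\int e^G$ for bounded $G$. Taking $G=-s\beta dY$ gives
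\[
S'\le S/\beta+\beta V/2+o(1).
\]
The case $\beta=1$ shows that $S$ is bounded. Since \eqref{eq:mgf} holds simultaneously on any fixed finite grid of values of $\beta$, we may optimize over $\beta$ at a cost of $o(1)$. Thus $S'\le\sqrt{2VS}+o(1)$. As $S(0)=0$, we obtain $S(t)\le(t/T)^2+o(1)$.

\emph{Step 3: the gradient stays large.} Taking $G=-6\beta d|\nabla h|^2$ gives
\[
12\,\E|\nabla h(e(t))|^2\ge\frac{\ln(1+\beta)-2S(t)}\beta-o(1).
\]
Let $a=1-t/T$ and $\beta=a^{-2}-1$, again approximated on a grid. Since $-2\ln a-2(1-a)^2\ge1-a^2$, the right side is at least $a^2-o(1)$, uniformly on compact subsets of $(0,T)$.

For fixed $e$, the value $h(e)$ has mean zero and is $O(d^{-1/2})$-Lipschitz in the $g_q$. Hence $\int h=o(1)$ w.h.p., and
\[
\E\,sh(e(T))=s\int h+\int_0^T\E|\nabla h(e(t))|^2\,dt\ge\frac T{36}-o(1),\qquad \frac T{36}>0.0938 .
\]
Finally, $h(e(T))$ is a $d^{o(1)}$-Lipschitz function of $e(0)$. Concentration on the sphere and a union bound over $j$ finish the proof.
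\end{proof}

\begin{lemma}\label{lem:ref}
W.h.p.\ the following hold for all $t\le T$.
\begin{enumerate}[label=(S\arabic*)]
\item $|\partial_bH(w_j^*,0)|\lesssim d^{-1/2}$ for all $j$.
\item $\avg_j(e\cdot w_j^*)^2\lesssim1/d$ for all unit vectors $e$.
\item $\osc_i\,y_if^*(x_i)\lesssim d^{-1/2}$. At $t=0$, also $\max_i|f^*(x_i)|\lesssim d^{-1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We work with regular configurations. All quantities are Lipschitz in time with constants polynomial in $d$. So it suffices to prove each claim at a fixed time with overwhelming probability.

(S1) Fix the initialization. By Gr\"onwall's inequality and the first bound in \eqref{eq:dep}, both $(w_j^*,v_j^*)$ and $\partial_bH(w_j^*,0)$ are $d^{-1/2+o(1)}$-Lipschitz functions of $(g_q)_q$ on the set where the means are regular. Negating all $g_q$ replaces $H(w,b)$ by $H(-w,b)=H(w,-b)$. This preserves $w_j^*$ and negates $\partial_bH(w_j^*,0)$. Apply Lemma~\ref{lem:reflect}.

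(S2) Given the means, the $w_j^*$ are i.i.d. The flow map is odd and $d^{o(1)}$-Lipschitz, so they have sub-Gaussian norm $\lesssim d^{-1/2}$. Since $m\ge d$, the claim is the usual bound on a sample covariance matrix.

(S3) The claim at $t=0$ concerns an average of $m\ge d$ independent centered sub-Gaussian variables. For the oscillation, fix the initialization and consider neighbors that both satisfy (S2) on $[0,T]$. The second bound in \eqref{eq:dep} and Gr\"onwall's inequality give $\nm{\theta^*-\theta^{*\prime}}\lesssim(kd)^{-1/2}$. By (S2), $f^*$ is $d^{-1/2+o(1)}$-Lipschitz. So for non-exceptional $i$,
\[
|f^*(x_i)-f^{*\prime}(x_i')|\lesssim\sqrt d\,(kd)^{-1/2}+d^{-1/2}\lesssim d^{-1/2}.
\]
Lemma~\ref{lem:swap} now bounds the oscillation within each class.

To compare the classes, note that their proportions in the sample are $\frac12+O(1/d)$ and that $\avg_i|f^*(x_i)|=O(1)$. By (R4), it suffices to show $|\E_\cD f^*|\lesssim d^{-1/2}$. Given the means, $\E_\cD f^*$ is an average of $m$ bounded i.i.d.\ terms, so it is within $d^{-1/2+o(1)}$ of its conditional expectation. As in (S1), that expectation is $d^{-1/2+o(1)}$-Lipschitz in $(g_q)_q$. Exchanging the two classes negates $H$, and turns a solution $(w^*,v^*)$ into $(w^*,-v^*)$. It therefore negates the expectation, and Lemma~\ref{lem:reflect} applies.
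\end{proof}

\subsection{Stability of gradient flow}

Fix the initialization. Call a configuration \emph{good} if it is regular and satisfies (S1)--(S3). Call a trajectory \emph{level up to time $t\le T$} if $\osc z\le\tau$ on $[0,t]$. For a good configuration, $\max_i|z_i(0)|\lesssim\zeta=o(\tau)$. The loss never increases, so a level trajectory has $z_i\ge-1$ for all $i$. Put $r_i=p_i-1$, so that $\avg_ir_i=0$.

\begin{lemma}\label{lem:mono}
Let $z,z'\in[-1,\infty)^n$ have oscillation at most $\tau$, and let $r,r'$ be the corresponding vectors. Then $\max_i|r_i|\le2\tau$,
\[
\ip{r,z}\le-\tfrac12\nm r^2,\qquad\text{and}\qquad \ip{r-r',z-z'}\le-\tfrac12\nm{r-r'}^2+C\tau^2\nm{z-z'}^2 .
\]
\end{lemma}
\begin{proof}
We have $p_i\propto e^{-\chi(z_i)}$ with $\chi=-\ln|\ell'|$. On $[-1,\infty)$, both losses satisfy $\frac14\le\chi'\le1$ and $|\chi''|\le1$. This gives the bound on $r_i$. It also gives $(p_i-p_l)(z_i-z_l)\le-\frac12(p_i-p_l)^2$, and averaging over $i,l$ proves the first inequality.

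For the second, write $z_i-z_i'=a_i(\chi(z_i)-\chi(z_i'))$, where $1\le a_i\le4$ and $\osc a\le C\tau$. We have $\chi(z_i)-\chi(z_i')=c_0-\ln(p_i/p_i')$, where $c_0$ is the difference of the logarithms of the normalizing constants. It satisfies $|c_0|\le2\nm{z-z'}$. Since $p-p'$ has average zero,
\[
\ip{p-p',z-z'}\le-\tfrac34\nm{p-p'}^2+C\tau\nm{p-p'}\nm{z-z'}.
\]
Young's inequality finishes the proof.
\end{proof}

Define the Jacobian by $(J\Delta)_i=y_i\avg_j[\Delta v_j\,\phi(u_j\cdot\tx_i)+v_j\phi'_{ij}\,\Delta u_j\cdot\tx_i]$, and let $J^\top$ be its adjoint for the averaged inner products. While the neurons lie in $K$, (R4) lets us write \eqref{eq:flow}, neuron by neuron, as
\begin{equation}\label{eq:split}
\dot\theta=\nabla U(\theta)+\eta^{-1}J^\top r+O(1/d).
\end{equation}
For any subgradient, $|\phi(a+h)-\phi(a)-\phi'(a)h|\le|h|\one[|a|\le|h|]$. Let $\theta'$ also have its neurons in $K$, with function $f'$, and let $\Delta=\theta-\theta'$. Then (R3) and (R5) give
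\begin{equation}\label{eq:lin}
\avg_i\big|(J\Delta)_i-y_i(f-f')(x_i)\big|\lesssim\nm\Delta^2+\nm\Delta/d .
\end{equation}
Below, this error is always multiplied by $\eta^{-1}\max_i|r_i|\le2d^{-\epsilon}$.

\begin{lemma}\label{lem:close}
On a good configuration, let a trajectory be level up to time $t$. Then on $[0,t]$ each neuron is within $o(1)$ of its reference neuron, and $\nm{\theta-\theta^*}\lesssim\zeta$. Consequently $\avg_j(e\cdot w_j)^2\lesssim\zeta^2$ for unit vectors $e$, and $f$ is $d^{o(1)}\zeta$-Lipschitz.
\end{lemma}
\begin{proof}
By (S1), each reference neuron follows $\nabla U$ up to an error $\lesssim d^{-1/2}$. By \eqref{eq:split} and (R3), each true neuron in $K$ follows $\nabla U$ up to $O(\tau/\eta+1/d)$. Gr\"onwall's inequality gives the first claim, and shows that no neuron leaves $K$.

Let $\Delta=\theta-\theta^*$. By \eqref{eq:split} and \eqref{eq:lin},
\[
\frac12\frac d{dt}\nm\Delta^2\le2L\nm\Delta^2+d^{-1+o(1)}+B^{-1}\ip{r,z}-\eta^{-1}\ip{r,yf^*}.
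\]
By Lemma~\ref{lem:mono}, (S3) and $\avg_ir_i=0$, the last two terms sum to at most $-\nm r^2/(2B)+d^{o(1)}\zeta\nm r\lesssim\zeta^2$. Gr\"onwall's inequality gives $\nm\Delta\lesssim\zeta$. The consequences follow from (S2), since $\zeta\ge d^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:stable}
On two good neighboring configurations, let $\theta,\theta'$ be trajectories that are level up to time $t$. Then $|z_i(t)-z_i'(t)|\lesssim\tau d^{-\epsilon/4}$ for all non-exceptional $i$.
\end{lemma}
\begin{proof}
Let $\Delta=\theta-\theta'$ and $D=f-f'$. By Lemma~\ref{lem:close} and the second bound in \eqref{eq:dep},
\[
\nm{\nabla U(\theta')-\nabla U'(\theta')}\lesssim\zeta/\sqrt k=1/d .
\]
Applying \eqref{eq:split} and \eqref{eq:lin} to both trajectories gives
\[
\frac12\frac d{dt}\nm\Delta^2\le2L\nm\Delta^2+d^{-2+o(1)}+E_1+E_2,
\]
where
\[
E_1=\eta^{-1}\avg_i(r_i-r_i')\,y_iD(x_i),\qquad E_2=\eta^{-1}\avg_ir_i'\,y_i\big(D(x_i)-D(x_i')\big).
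\]
The function $D$ is $d^{o(1)}\zeta$-Lipschitz, so \eqref{eq:neighbors} gives $E_2\lesssim\tau\zeta/(\eta k)$.

For $E_1$, write $y_iD(x_i)=(z_i-z_i')/\Lambda+a_i$ with $a_i=y_i(f'(x_i')-f'(x_i))$. By \eqref{eq:neighbors}, $\nm a\lesssim\zeta/\sqrt k=1/d$. By (R3), $\nm{z-z'}\le C\Lambda(\nm\Delta+\nm a)$. Lemma~\ref{lem:mono} and \eqref{eq:scales} now give
\[
E_1\le-\frac{\nm{r-r'}^2}{2B}+\frac{\nm{r-r'}\nm a}\eta+C\tau^2\Lambda^2\big(\nm\Delta^2+\nm a^2\big)\le\nm\Delta^2+\frac{d^{o(1)}}{\eta^2d^2}.
\]
Gr\"onwall's inequality yields $k\nm\Delta^2\lesssim(\zeta/\eta)^2+\tau\zeta/\eta\lesssim\tau^2d^{-\epsilon/2}$. Finally, for non-exceptional $i$,
\[
|z_i-z_i'|\lesssim\Lambda\sqrt d\,\nm\Delta+\Lambda\zeta\lesssim\sqrt k\,\nm\Delta+\zeta/\eta\lesssim\tau d^{-\epsilon/4}.\qedhere
\]
\end{proof}

\subsection{Conclusion}

We first show that w.h.p.\ every trajectory is level up to time $T$. On a good configuration and a level trajectory, $|\dot z_i|$ is bounded by a fixed polynomial in $d$. Choose a grid of polynomially many times in $[0,T]$, fine enough that no $z_i$ can move by $\tau/4$ between consecutive ones.

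For a grid time $t$, attach to each good configuration the vectors $z(t)$ of all trajectories that are level up to $t$. By Lemmas~\ref{lem:swap} and~\ref{lem:stable}, with overwhelming probability each such vector has oscillation $o(\tau)$ within each class. By Lemma~\ref{lem:close} and (R3), its two class averages differ from those of $\Lambda yf^*$ by $O(\Lambda\nm{\theta-\theta^*})\lesssim\zeta/\eta$. By (S3) and \eqref{eq:scales}, these two averages are within $o(\tau)$ of each other. Thus being level up to $t$ implies $\osc z(t)=o(\tau)$, which implies being level up to the next grid time. A union bound over the grid and induction prove the claim.

Let $W=\avg_jv_j^*(T)^2$, which is at least $4/R^2$. By Lemma~\ref{lem:close}, (R4) and Lemma~\ref{lem:energy},
\[
\min_iz_i(T)\ge B\Big(\avg_j\,v_j^*(T)^2\,s_jh(e_j(T))-o(1)\Big)\ge(0.0937-o(1))\,BW .
\]
Half the squared norm of the original, unscaled parameters is $(1+o(1))\Lambda W$. For both losses, $\ell^{-1}(\sum_i\ell(z_i))\ge\min_iz_i-\ln n-1$ when the right side is positive. Since $\ln n=o(B)$, at time $T$ we have
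\[
\tilde\gamma\ge(0.0937-o(1))\,\eta>\frac{0.33\,\eta}{\sqrt{4\pi}}=0.33\,\gamma_0 .
\]
Theorem~\ref{thm:known} extends this bound to all later times. \qed

\section{Proof of Theorem~\ref{thm:nonrobust}}\label{app:rob}

\subsection{High degrees cannot supply the margin}

For a unit vector $u=(w,b)$, write $w=|w|e$ with $|e|=1$, and let $F_u(z)=\E\,\phi(|w|(z+\sigma Z)+b)$. Let $\psi_u$ be $F_u$ minus its Hermite components of degree $0$, $1$ and $2$.

\begin{lemma}\label{lem:high}
There is a constant $c_\sigma'<c_\sigma$ such that w.h.p.\ $\sup_u|\avg_qy^{(q)}\psi_u(e\cdot g_q)|\le c_\sigma'\gamma_0$.
\end{lemma}
\begin{proof}
Let $V_*=\sup_u\E\psi_u'(Z)^2$. We first show that the supremum is at most $(\sqrt{\pi V_*/2}+o(1))\eta$.

We have $|\psi_u(z)|\le C(1+z^2)$. Let $\bar\psi_u$ be $\psi_u$ with its argument clipped to $[-\ln d,\ln d]$. By (P3), clipping changes the average by $O(d/k)=o(\eta)$. The function $\bar\psi_u$ is bounded by $d^{o(1)}$, and it is $d^{o(1)}$-Lipschitz both in its argument and in the angle $\arcsin b$. We may thus restrict $e$ and the angle to nets of mesh $1/d$, at a cost $\lesssim d^{-1/2}$, which is $o(\eta)$.

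Fix the angle. Pair each positive cluster $q$ with a negative cluster $q'$, and let $X_q(e)=\bar\psi(e\cdot g_q)-\bar\psi(e\cdot g_{q'})$. Our process has the same law as $k^{-1}\sum_q\varepsilon_qX_q(e)$, with independent random signs $\varepsilon_q$. Let $c_l$ be the orthonormal Hermite coefficients of $\bar\psi$. Then
\[
\E\,\frac1k\sum_q(X_q(e)-X_q(e'))^2=2\sum_lc_l^2\big(1-(e\cdot e')^l\big)\le|e-e'|^2\sum_l l\,c_l^2\le V_*|e-e'|^2 .
\]
The net has $e^{O(d\ln d)}$ points. By Hoeffding's inequality, with overwhelming probability the sum without the expectation is at most $V_*|e-e'|^2+\sqrt\eta$ for all pairs in the net. Condition on the $g_q$ in this event.

Replacing the signs by $\sqrt{\pi/2}$ times standard Gaussians $Z_q$ does not decrease the expected maximum. Apply the Sudakov--Fernique inequality to $k^{-1/2}\sum_qZ_qX_q(e)$ and $\sqrt{V_*}\,\xi\cdot e+\eta^{1/4}Z_e$, with independent standard Gaussians $\xi\in\R^d$ and $Z_e\in\R$. It gives
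\[
\E_\varepsilon\max_e\frac1k\sum_q\varepsilon_qX_q(e)\le\sqrt{\frac\pi{2k}}\Big(\sqrt{V_*d}+C\eta^{1/4}\sqrt{d\ln d}\Big)=\big(\sqrt{\pi V_*/2}+o(1)\big)\eta .
\]
By McDiarmid's inequality, the maximum exceeds its mean by $\lesssim k^{-1/2}$ with overwhelming probability. A union bound covers all angles and both signs.

It remains to bound $V_*$. Let $\rho=1/(1+\sigma^2)$ and, for $w\ne0$, let $s=\rho b^2/|w|^2$. Then $|w|^2=1/(1+s/\rho)$ and $F_u'(z)=|w|\Pr[z+\sigma Z>-b/|w|]$. The variance of this probability at a standard normal $z$ is the covariance of two threshold indicators of standard normals with correlation $\rho$. That covariance is the integral of the bivariate normal density with respect to the correlation. Subtracting the degree-one part gives
\[
\frac{2\pi}\rho\,\E\psi_u'(Z)^2=\frac1{1+s/\rho}\cdot\frac1\rho\int_0^\rho\Big(\frac{e^{-s/(1+r)}}{\sqrt{1-r^2}}-e^{-s}\Big)dr .
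\]
The integrand is at most $e^{-s/(1+\rho)}\big((1-r^2)^{-1/2}-1+\frac{sr}{1+r}\big)$. So the right side is at most
\[
\frac{a+a's}{(1+s/\rho)(1+s/(1+\rho))},\qquad a=\frac{\arcsin\rho}\rho-1,\quad a'=1-\frac{\ln(1+\rho)}\rho .
\]
Both $a$ and $a'$ are at most $\pi/2-1$, hence so is this fraction, and $\frac\pi2(\frac\pi2-1)<0.95^2$. For $\sigma=1$ we have $a<0.0472$ and $a'<0.1891$. The fraction is then at most $0.056$, because $0.0088-0.0398s+0.0746s^2>0$ for all $s$. Also $\frac\pi2\cdot0.056<0.3^2$. Since $\gamma_0^2=\eta^2\rho/(2\pi)$, the lemma follows.
\end{proof}

\subsection{The network is sensitive in the direction $Ax$}

For $f=\sum_ja_j\phi(u_j\cdot\tx)\in\cF$, let $D_f(x)=\sum_ja_j\one[u_j\cdot\tx>0]\,w_j^\top Ax$. This equals $\nabla f(x)\cdot Ax$ almost everywhere.

\begin{lemma}\label{lem:quad}
There is $c_1>0$ such that w.h.p.\ every $f\in\cF$ with $\min_iy_if(x_i)\ge c_\sigma\gamma_0$ satisfies $\E_\cD|f|\le C\eta$ and $\E_\cG D_f\ge4c_1$.
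\end{lemma}
\begin{proof}
On the sample, $|f|=yf$. So (P4) and (P5) give
\[
\E_\cD\,yf\ge c_\sigma\gamma_0-o(\eta),\qquad \E_\cD|f|\le C\eta,\qquad \E_\cG|f|\le C\eta.
\]
Under $\cG$, or within a single cluster, Gaussian concentration gives $\nm f_4\le\nm f_1+C$. H\"older's inequality then gives $\nm f_2\le C(\nm f_1+\nm f_1^{1/3})$. Thus $\nm f_{L^2(\cG)}=o(1)$, and the $L^2$ norms of $f$ on the clusters have average $o(1)$.

Let $\bar f(g)=\E f(g+\sigma\xi)$. The $\chi^2$ divergence between $\mathsf N(g_q,\sigma^2I)$ and $\mathsf N(\mu_q,\sigma^2I)$ is $O(\eta^2)$. By Cauchy--Schwarz, $\avg_q|\bar f(g_q)-\bar f(\mu_q)|=o(\eta)$.

The Hermite expansion of $\bar f$ is
\[
\bar f(g)=\E_\cG f+g\cdot\E_\cG\nabla f+\tfrac12(g^\top Qg-\tr Q)+\sum_ja_j\psi_{u_j}(e_j\cdot g).
\]
Here $Q=\sum_ja_j\pi_jw_jw_j^\top$, where the sum is over $w_j\ne0$ and $\pi_j\le1/|w_j|$ is the density of $u_j\cdot\tx$ at zero under $\cG$. So $Q$ has nuclear norm at most $1$. Integration by parts gives $|\E_\cG\nabla f|\le\nm f_{L^2(\cG)}=o(1)$.

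Evaluate the expansion at $g_q$, multiply by $y^{(q)}$ and average. The constants cancel, and the linear term is $o(\eta)$ by (P1). Lemma~\ref{lem:high} leaves
\[
c_\sigma\gamma_0\le\tfrac12\eta\tr(A_0Q)+c_\sigma'\gamma_0+o(\eta).
\]
By (P2), $\tr(AQ)$ is therefore bounded below by a positive constant. A final integration by parts gives $\E_\cG D_f=(1+\sigma^2)\tr(AQ)$.
\end{proof}

\begin{lemma}\label{lem:most}
For every $\delta>0$ there is $p>0$ such that w.h.p., for every $f$ as in Lemma~\ref{lem:quad}, the event $\{D_f>c_1\}$ has conditional probability at least $2p$ in all but a $\delta/3$ fraction of the clusters.
\end{lemma}
\begin{proof}
Let $\chi_1$ be the ramp that rises from $0$ at $c_1$ to $1$ at $2c_1$, and let $P_f(g)=\E\chi_1(D_f(g+\sigma\xi))$. Since $\E_\cG D_f^2\le C$, Cauchy--Schwarz gives $\Pr_\cG[D_f\ge2c_1]\ge2c_2$ for a constant $c_2>0$. Hence $\{P_f\ge c_2\}$ has standard Gaussian measure at least $c_2$. By \eqref{eq:iso}, all but $\delta/4$ of the measure lies within a constant distance of this set. Cauchy--Schwarz also gives $P_f(g')^2\le P_f(g)\exp(|g-g'|^2/\sigma^2)$. So for some constant $p>0$, we have $P_f\ge4p$ outside a set of measure $\delta/4$.

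Both $f$ and $A$ depend on the $g_q$, so we transfer this to the clusters by a uniform bound. Whenever $\nm A\le C$, the function $D_f$ lies in the convex hull of the fixed class
\[
\{x\mapsto\one[u\cdot\tx>0]\,h\cdot x:\ u\in\R^{d+1},\ |h|\le C\}.
\]
On $k$ points from $\cG$, this class has Rademacher complexity $O(\eta\sqrt{\ln k})$. Indeed, the indicator has at most $k^{d+2}$ patterns, $h$ can be restricted to a net of size $5^d$ at the cost of a factor $2$, and the data matrix has expected norm $O(\sqrt k)$. Massart's lemma then applies.

Let $\chi_2$ be the ramp that falls from $1$ at $3p$ to $0$ at $4p$. Apply symmetrization, contraction for $\chi_2$, Jensen's inequality for the noise, and contraction for $\chi_1$. W.h.p., uniformly over the convex hull,
\[
\avg_q\chi_2(P_f(g_q))\le\E_g\,\chi_2(P_f(g))+o(1).
\]
For our $f$ the right side is at most $\delta/4+o(1)$. Finally, $|P_f(\mu_q)-P_f(g_q)|=O(\eta)$ by a total variation bound.
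\end{proof}

\subsection{The perturbation}

Let $f=2\cN_\theta/|\theta|^2$ and $t=M\eta$, for a constant $M$ chosen below. Write
\[
yf(x-tyAx)=yf(x)-tD_f(x)+\mathrm{Rem}(x,y).
\]
A neuron with $w=|w|e\ne0$ contributes to the remainder at most its weight $|a_j|$ times
\[
t\,|e^\top Ax|\ \one\big[\,|e\cdot x+b/|w||\le t|e^\top Ax|\,\big].
\]
We have $\E_\cD(e^\top Ax)^2\le C$, and $e\cdot x$ has a bounded density. Splitting according to whether $|e^\top Ax|>t^{-1/3}$ shows that the indicator has expectation $O(t^{2/3})$. By Cauchy--Schwarz, $\E_\cD|\mathrm{Rem}|=O(t^{4/3})=o(t)$.

Consider the event that $|f|+|\mathrm{Rem}|\ge c_1t$ or $|x|>2(1+\sigma)\sqrt d$. By Lemma~\ref{lem:quad} and Markov's inequality, it has probability at most $C/M+o(1)$. Choose $M$ so that this is at most $p\delta/3$. Its conditional probability then exceeds $p$ in at most a $\delta/3$ fraction of the clusters.

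By Lemma~\ref{lem:most}, in all but a $2\delta/3$ fraction of the clusters, the set of $x$ with $|x|\le2(1+\sigma)\sqrt d$ and $yf(x-tyAx)<0$ has conditional probability at least $p$. Taking $\delta=1/2$ proves the second statement of the theorem.

In each such cluster, \eqref{eq:iso} shows that all but $\delta/3$ of the mass is within a constant distance of that set. So with probability at least $1-\delta$, the robust radius is at most $O(1)+O(t\sqrt d)=O(d/\sqrt k)$. \qed

\section{Proofs of the propositions}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
Following \cite{FVBS23}, take $\sum_qy^{(q)}\phi(4\mu_q\cdot x/d-2)$. By (P1) and a Gaussian tail bound, with overwhelming probability an example gives input $2+o(1)$ to the neuron of its own cluster and $-2+o(1)$ to all others. A perturbation of norm $\sqrt d/4$ changes each input by at most $1+o(1)$.
\end{proof}

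\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Take $f^\circ$ from \eqref{eq:fcirc} with $e_p/2>1-\delta/2$. It is $O(d^{-1/2})$-Lipschitz, since $\nm{\Sigma_\pm}=O(1/d)$. Its margin is $(e_p/2+o(1))\gamma_0$ on the sample and on all but $o(1)$ of the test points. Within distance $c\eta\sqrt d=cd/\sqrt k$ of such a point it keeps half of this margin. Now approximate $f^\circ$ by a member of $\cF$, to within $o(\eta)$ on the ball of radius $d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Split $\R^d$ into orthogonal subspaces $V_+,V_-$ of dimension $d/2$. Let $\mathcal Q$ be the law in which $y$ is a uniform sign and $x$ is uniform on the sphere of radius $\sqrt d$ in $V_y$. Draw the means of each class independently from the corresponding sphere. Their inner products are $\tilde O(\sqrt d)$ w.h.p. Let $a=\E_{\mathcal Q}[\phi(e\cdot x)\mid y=1]$ for a unit vector $e\in V_+$, and note that $a=\Theta(1)$.

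The equal mixture of positive unit neurons uniform in $V_+$ and negative unit neurons uniform in $V_-$ has margin $a/2$ on both spheres. W.h.p.\ every cluster is sampled, and every example is within $O(d^{-6.5})$ of its mean. By Carath\'eodory's theorem, a normalized maximum-margin network $f=\sum_ja_j\phi(u_j\cdot\tx)\in\cF$ therefore satisfies $y^{(q)}f(\mu_q)\ge a/2-d^{-6}$ for all $q$. The Rademacher bound on the $k$ means gives $\E_{\mathcal Q}\,\phi(a/2-yf)\le2d^{-6}$ w.h.p.

Let $s_j$ be the sign of $a_j$, and let $\bar w_j$ be the projection of $w_j$ onto $V_{s_j}$. Use $\phi(z+b)\le\phi(z)+\phi(b)$ on class $s_j$ and Jensen's inequality on the other class. This gives $\E_{\mathcal Q}\,yf\le\frac a2\sum_j|a_j||\bar w_j|\le\frac a2$. Consequently
\[
\E_{\mathcal Q}|yf-a/2|\le4d^{-6},\qquad \sum_j|a_j|(1-|\bar w_j|)=O(d^{-6}).
\]
By Cauchy--Schwarz, $\sum_j|a_j|\,|u_j-(\bar w_j,0)|=O(d^{-3})$. So on the ball of radius $2\sqrt d$,
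\[
f=N_+-N_-+O(d^{-2.5}),\qquad N_\pm(x)=\sum_{j:s_j=\pm1}|a_j|\,\phi(\bar w_j\cdot x).
\]
In particular, $N_+$ is within $O(d^{-2.5})$ of $a/2$ in $L^1$ on the sphere in $V_+$. Let $\xi$ be standard Gaussian in $V_+$ and let $e\in V_+$ be a unit vector. Integration by parts and homogeneity give
\[
\frac1{\sqrt{2\pi}}\sum_{j:s_j=1}|a_j|(e\cdot\bar w_j)^2\le\E\big[N_+(\xi)((e\cdot\xi)^2-1)\big]=\frac a{2\sqrt d}\,\E\big[|\xi|((e\cdot\xi)^2-1)\big]+O(d^{-1.5})=O(1/d).
\]
Hence $N_+$ is $O(d^{-1/2})$-Lipschitz, and likewise $N_-$. It follows that $y^{(q)}f>0$ on a ball of radius $\Omega(\sqrt d)$ around each $\mu_q$.
\end{proof}

\end{document}
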